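# FINDING PROJECTIONS ONTO COMBINATIONS OF CONVEX SETS IN HILBERT SPACES: THE EXACT NUMBER OF LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finitely many closed convex sets with a common point are given, through their projection operators, in an infinite-dimensional separable real Hilbert space. A new set is formed from them by intersections and closed convex hulls. For every such expression we determine how many nested limits a deterministic method needs to find the projection onto the new set for all data. The number is the depth of the shortest expression that is equivalent to it by the laws of lattices. The lower bound holds already for linear subspaces, and it allows arbitrary computations with exact projections. For bounded sets one limit always suffices. For possibly unbounded sets in $\mathbb R^{n+1}$, with all intermediate sets nonempty, a chain of $n$ alternating operations that starts with a hull needs $n$ limits.

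*Math. Subj. Class:* 46C05; 47J25; 65J05; 90C25; 06B25; 03E15

*Key words and phrases:* computation of projection, constraint qualification, free lattice, solvability complexity index.

## 1 Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$, with $C^*=\bigcap_j C_j\ne\emptyset$, and suppose that the projections $P_j$ onto the separate sets can be evaluated. The projection of a point $v_0$ onto $C^*$ is then the limit of an iteration. For subspaces this is the theorem of von Neumann and Halperin [11]. For convex sets one has, among others, the methods of Haugazeau [13] and of Boyle and Dykstra [3], and the parallel method of Crombez [7], which is our starting point. None of these needs a constraint qualification or a bound on the sets.

The situation is different when intersections are mixed with sums or convex hulls. Splitting methods for mixed problems assume that a qualification condition holds or that a primal-dual solution exists [6]. The method of [4] for a nearest pair of points in two intersections assumes compactness. We ask for which combinations of the sets an unconditional method like that of [7] exists, and what has to replace it for the others.

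We answer both questions for all expressions $t$ built from
$$A\wedge B=A\cap B,\qquad A\vee B=\overline{\operatorname{conv}}\,(A\cup B).$$
For subspaces, $A\vee B$ is the closed sum. Shorten $t$ as far as the laws of lattices permit, and let $d(t)$ be the number of alternating layers that remain. We prove that, if $H$ is separable and infinite-dimensional, the projection onto $t(C_1,\dots,C_r)$ can be found with $d(t)$ nested limits, and that no deterministic method which works for all data uses fewer. So an ordinary convergent iteration exists only when $t$ reduces to an intersection of some of the sets or to a hull of some of them. For example, no iteration always finds the distance between an intersection of two closed subspaces and a closed affine subspace.

Counting limits is the idea behind the solvability complexity index, developed for spectral problems in [12] and [2]. The use of the Borel hierarchy to bound that index from below is found in [5]. The closest work on projections that we know is [10] and [16], where projection and fixed point problems are classified in the sense of computable analysis. We know of no earlier determination of the number of limits for lattice expressions. We borrow two further ideas: the gluing in section 4 is a Hilbert space counterpart of Day's doubling of lattices [8], and section 5 uses a resisting oracle in the manner of Nemirovsky and Yudin [15]. The main difficulty is that one set may occur at many places in $t$, so that the layers cannot be treated independently.

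Section 2 fixes the notions of term and method. Section 3 gives a method with $d(t)$ limits. In section 4 we encode Borel sets by subspaces of an auxiliary Hilbert space, and in section 5 we carry these subspaces into $H$ and obtain the main result, theorem 2. Section 6 treats bounded sets and Euclidean spaces.

## 2 Viewing a combination of convex sets as a lattice term

All Hilbert spaces are real and separable.

A *term* is one of the variables $x_1,\dots,x_r$, or a meet $s_1\wedge\dots\wedge s_m$, or a join $s_1\vee\dots\vee s_m$, of $m\ge2$ terms, called its *arguments*. By associativity we may assume that no argument of a meet is a meet and no argument of a join is a join. A variable has *depth* $0$. The depth of any other term is one more than the greatest depth of its arguments. The *length* of a term is the number of occurrences of variables in it.

We write $s\le t$ if this inequality holds in every lattice for all values of the variables. Two terms are *equivalent* if $s\le t\le s$, and a term is *reduced* if no equivalent term is shorter. Whitman showed that each term is equivalent to a reduced one which is unique up to the order of arguments and can be found effectively; see [17] and [9, Chapter I]. We denote its depth by $d(t)$. The closed convex subsets of $H$ form a lattice, so equivalent terms give the same set $t(C)=t(C_1,\dots,C_r)$.

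**Lemma 1.**

*The arguments of a reduced term $u$ are reduced and pairwise incomparable. Let $s$ be an argument of $u$, and let $w$ be either $s$ or an argument of $s$. If $u$ is a join, then $u\not\le s$, and $w\not\le u$ for $w\neq s$. If $u$ is a meet, then $s\not\le u$, and $u\not\le w$ for $w\ne s$.*

**Proof.**

Otherwise we obtain a shorter term equivalent to $u$ by shortening an argument, by deleting one of two comparable arguments, by replacing $u$ with $s$, or by replacing $s$ with $w$. ∎

A *finite procedure* receives $v_0$, asks finitely many questions of the form "what is $P_jy$?", and returns a vector or a number. Each question, the decision to stop, and the output are functions of $v_0$ and of the earlier answers. These functions are arbitrary: they need not be continuous, measurable or computable.

A *method with $n$ limits* for $t$ is a family of finite procedures $G_{k_1,\dots,k_n}$ whose outputs satisfy
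$$\lim_{k_1\to\infty}\cdots\lim_{k_n\to\infty}G_{k_1,\dots,k_n}=P_{t(C)}v_0 \tag{1}$$
for all data under consideration, all limits existing in norm. For $n=0$ this means a single finite procedure. The method of [7], with its variable weights and case distinctions, is a method with one limit for $x_1\wedge\dots\wedge x_r$. An index can always be added on which nothing depends, so a method with $n$ limits yields one with $n+1$.

Let $\Omega=\{0,1\}^{\mathbb N}$, with the product topology. Let $\Pi_0$ be the class of its clopen subsets. These are the sets that depend on finitely many coordinates. Let $\Sigma_{n+1}$ consist of the countable unions of sets in $\Pi_n$, and let $\Pi_{n+1}$ consist of their complements.

**Proposition 1.** [14, section 22]

*These classes increase with $n$ and are closed under finite unions and intersections. For $n\ge1$, the class $\Pi_n$ is closed under countable intersections, and neither of $\Sigma_n,\Pi_n$ contains the other.*

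**Lemma 2.**

(i) *Let $n\ge1$, and let $f:\Omega\to\mathbb R$ be obtained from continuous functions by $n-1$ nested pointwise limits. If $f$ omits the value $c$, then $\{f>c\}$ and $\{f<c\}$ belong to $\Sigma_n\cap\Pi_n$.*

(ii) *Let $n\ge0$ and $B\in\Pi_{n+2}$. There are sets $B_l\in\Pi_n$ such that $B=\limsup_l B_l$, that is, $B$ consists of the points lying in $B_l$ for infinitely many $l$.*

**Proof.**

(i) If $f=\lim f_k$, then $\{f>c\}=\bigcup_{m,N}\bigcap_{k\ge N}\{f_k\ge c+1/m\}$. By induction on $n$, the sets $\{f>c\}$ and $\{f<c\}$ belong to $\Sigma_n$ for every $c$. When $c$ is omitted, they are complements of each other.

(ii) We first show that each set in $\Sigma_{n+1}$ is a countable disjoint union of sets in $\Pi_n$. Write it as $\bigcup F_i$ with $F_i\in\Pi_n$, and consider the disjoint sets $F_i\setminus\bigcup_{l<i}F_l$. For $n=0$ they are clopen. For $n\ge1$ each is the intersection of $F_i$ with a set in $\Sigma_n$, which by induction is a disjoint union of sets in $\Pi_{n-1}$.

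Now write $B$ as the intersection of a decreasing sequence of sets in $\Sigma_{n+1}$. Decompose each of them in this way, and list all the pieces in one sequence. ∎

## 3 Construction of a method with $d(t)$ limits

We use two known facts.

* If $S:H\to H$ is nonexpansive and has a fixed point, then the sequence $v_{i+1}=\frac1{i+2}v_0+\frac{i+1}{i+2}Sv_i$ converges in norm to the projection of $v_0$ onto the fixed point set [18].
* Projections onto an increasing sequence of nonempty closed convex sets converge pointwise in norm to the projection onto the closure of the union. For a decreasing sequence they converge to the projection onto the intersection, if this is nonempty [1, Chapter 29].

Fix a dense sequence $\{y_i\}$ in $H$. For continuous maps $Q_1,\dots,Q_m$ of $H$ into itself, we define two new maps. Let $\Phi_k(Q)v_0$ be the point $v_k$ of the above iteration with $S=\frac1m\sum_jQ_j$. Let $\Psi_k(Q)v_0$ be the projection of $v_0$ onto
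$$\operatorname{conv}\{Q_jy_i: j\le m,\ i\le k\}.$$
Both use finitely many values of the $Q_j$.

Say that maps $R_l$ *converge continuously* to $R$ if $R_lz_l\to Rz$ whenever $z_l\to z$. The projection of a point onto the convex hull of finitely many points depends continuously on all these points. This follows from the compactness of the set of weights and the uniqueness of the projection. Hence, for fixed $k$, the maps $\Phi_k(Q)$ and $\Psi_k(Q)$ are continuous, and the operations $\Phi_k,\Psi_k$ preserve continuous convergence of the $Q_j$.

Now let $Q_j$ be the projection onto a nonempty closed convex set $A_j$. If $\bigcap A_j\ne\emptyset$, this intersection is the fixed point set of $S$, so $\Phi_k(Q)$ converges pointwise to the projection onto $A_1\wedge\dots\wedge A_m$. The points $Q_jy_i$ are dense in $A_j$, so $\Psi_k(Q)$ converges pointwise to the projection onto $A_1\vee\dots\vee A_m$. In both cases the maps are nonexpansive, so the convergence is continuous.

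**Lemma 3.**

*For a term of depth $n$ there is a method with $n$ limits, valid for all data for which every subterm has a nonempty value. In particular, for any term $t$ there is a method with $d(t)$ limits, valid whenever $C^*\ne\emptyset$.*

**Proof.**

We show by induction that the outputs can be taken continuous in $v_0$, with continuous convergence to a continuous map at each limit in (1). For depth $0$, one question suffices.

For a meet of depth $n$, take such methods $Q^j_{k_2,\dots,k_n}$ for its $m$ arguments, and put
$$G_{k_1,\dots,k_n}=\Phi_{k_1}\big(Q^1_{k_2,\dots,k_n},\dots,Q^m_{k_2,\dots,k_n}\big).$$
The $n-1$ inner limits pass through $\Phi_{k_1}$ one after another, and the outer limit gives the required projection. For a join use $\Psi_{k_1}$. The last assertion follows by applying this to the reduced form of $t$. ∎

## 4 Construction of the subspaces in an auxiliary space $K$

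A *system* consists of a Hilbert space $K$, a unit vector $e\in K$, and closed subspaces $L_1(\omega),\dots,L_r(\omega)$ for each $\omega\in\Omega$, with projections $P_j(\omega)$. We require closed subspaces $E_0\subset E_1\subset\cdots$ of $K$, independent of $\omega$, such that $e\in E_0$ and, for all $j$ and $N\ge0$,
$$P_j(\omega)E_N\subset E_{N+1},\qquad P_j(\omega)|_{E_N}\text{ depends only on }\omega_1,\dots,\omega_N. \tag{2}$$
In particular $P_j(\omega)e$ does not depend on $\omega$. Condition (2) will prevent a procedure from reading all of $\omega$ out of finitely many exact answers. For a term $s$ we write $s(\omega)=s(L_1(\omega),\dots,L_r(\omega))$.

Let $u$ be a term and $B\subset\Omega$. A *model of $(u,B)$* is a system, together with a number $\delta\in(0,1]$, such that

* **(M1)** $\operatorname{dist}(e,s(\omega))\ge\delta$ for all $\omega$ and all terms $s$ with $u\not\le s$;
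* **(M2)** $e\in u(\omega)$ for $\omega\in B$;
* **(M3)** $\operatorname{dist}(e,u(\omega))\ge\delta$ for $\omega\notin B$.

The last two conditions say that the projection onto $u(\omega)$ decides whether $\omega\in B$. The first one controls repeated occurrences of the variables.

We now describe how to *glue* a sequence of models, which we call blocks. Let block $b$ ($b=1,2,\dots$) have space $K_b$, vector $e_b$, constant $\delta_b$ and subspaces $L_j^b(\omega)$. Write $s^b(\omega)$ for the value of a term $s$ in that block. Form the orthogonal sum
$$K=\mathbb Re\oplus\bigoplus_b K_b$$
with a new unit vector $e$. Put $\eta_b=2^{-b}\delta_b$ and, for $x\in K_b$,
$$S_bx=x-(1-\eta_b)\langle x,e_b\rangle e_b,\qquad J_bx=S_bx+\langle S_bx,e_b\rangle e. \tag{3}$$
The map $S_b$ is an isomorphism of $K_b$, and $J_b$ is an isomorphism of $K_b$ onto a closed subspace of $K$. Moreover $J_b$ is the identity on $K_b\cap e_b^\perp$, and $J_be_b=\eta_b(e+e_b)$. For a term $s$ let
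$$\Gamma_s(\omega)=\overline{\operatorname{span}}\ \bigcup_bJ_b\,s^b(\omega).$$
The subspaces of the glued system are $L_j(\omega)=\Gamma_{x_j}(\omega)$. For given $\omega$, we call block $b$ *far from $s$* if $\operatorname{dist}(e_b,s^b(\omega))\ge\delta_b$.

**Lemma 4.**

*Gluing produces a system. For each $\omega$ and each term $s$ the following hold.*

(i) *$\Gamma_s(\omega)\subset s(\omega)$, with equality if $e\notin s(\omega)$.*

(ii) *If $s=s_1\vee\dots\vee s_m$ and $e$ lies in none of the $s_i(\omega)$, then $s(\omega)=\Gamma_s(\omega)$.*

(iii) *If $e_b\in s^b(\omega)$ for infinitely many $b$, then $e\in s(\omega)$.*

(iv) *If all but finitely many blocks are far from $s$, then $e\notin\Gamma_s(\omega)$. If all blocks are far from $s$, then $\operatorname{dist}(e,\Gamma_s(\omega))\ge1/\sqrt2$.*

(v) *If block $b$ is a model of $(u_b,B_b)$ and $u\le u_b$ for all $b$, then the glued system satisfies* (M1) *for $u$, with $\delta=1/\sqrt2$.*

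**Proof.**

We check (2) for $E_N=\mathbb Re\oplus\bigoplus_bE_N^b$. Fix $j$. The vector $p_b=P_j^b(\omega)e_b$ lies in $E_1^b$ and is independent of $\omega$. We have the orthogonal decompositions
$$L_j^b(\omega)=\big(L_j^b(\omega)\cap e_b^\perp\big)\oplus\mathbb Rp_b,\qquad L_j(\omega)=\bigoplus_b\big(L_j^b(\omega)\cap e_b^\perp\big)\oplus Z,$$
where $Z$ is the closed span of the vectors $J_bp_b$. The second is orthogonal because $J_bp_b$ is a combination of $p_b$, $e_b$ and $e$. It follows that
$$P_j(\omega)=\bigoplus_bP_j^b(\omega)-\bigoplus_bP_{\mathbb Rp_b}+P_Z,$$
where the two sums vanish on $e$. The last two operators are independent of $\omega$ and have their ranges in $E_1$. This gives (2). From now on we omit $\omega$.

(i) Isomorphisms onto closed subspaces commute with $\wedge$ and $\vee$, and so do orthogonal sums. Terms are monotone in their variables. Therefore
$$\Gamma_s\subset s(L_1,\dots,L_r)\subset\mathbb Re\oplus\bigoplus_bS_bs^b=\Gamma_s+\mathbb Re .$$
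The equality holds because $\Gamma_s+\mathbb Re$ is closed and contains every $S_bs^b$. A subspace between $\Gamma_s$ and $\Gamma_s+\mathbb Re$ that does not contain $e$ equals $\Gamma_s$.

(ii) By (i), the value of each $s_i$ is $\Gamma_{s_i}$, which lies in the closed subspace $\Gamma_s$.

(iii) Infinitely many of the vectors $e+e_b$ lie in $\Gamma_s$, and they converge weakly to $e$.

(iv) Let $x\in s^b$ and $c=\langle x,e_b\rangle$. If block $b$ is far from $s$, then $\|S_bx\|\ge\|x-ce_b\|\ge|c|\delta_b$, and so
$$|\langle S_bx,e_b\rangle|=\eta_b|c|\le2^{-b}\|S_bx\|.$$
For any other block the same estimate holds with $1$ in place of $2^{-b}$. Suppose there are $q<\infty$ other blocks. By (3), the Cauchy–Schwarz inequality and passage to the closure, every vector $\xi e+y\in\Gamma_s$ with $y\perp e$ satisfies
$$\xi^2\le(q+\tfrac13)\|y\|^2 .$$
So $e\notin\Gamma_s$. If $q=0$, the squared distance from such a vector to $e$ is at least $(1-\xi)^2+\xi^2\ge\frac12$.

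(v) Let $u\not\le s$. Then $u_b\not\le s$ for all $b$, so all blocks are far from $s$. By (iv) it is enough to show that the value of $s$ is $\Gamma_s$, and we do so by induction on $s$. For a variable this is the definition. If $s$ is a meet, then $u\not\le s_i$ for some argument $s_i$. By induction $e$ is not in the value of $s_i$, hence not in that of $s$, and (i) applies. If $s$ is a join, then $u\not\le s_i$ for every argument, and (ii) applies. ∎

**Lemma 5.**

*Let $u$ be a reduced term of depth $n$. A model of $(u,B)$ exists in each of the following cases:*

(a) *$B=\Omega$;*

(b) *$u$ is a join, $n$ is odd and $B\in\Pi_{n-1}$;*

(c) *$u$ is a meet, $n$ is even and $B\in\Pi_n$.*

*When $u$ is a meet, the model can be obtained by gluing models of its arguments.*

**Proof.**

We begin with an observation that holds in every system:
$$\text{if }x_j\not\le s,\text{ then }s(\omega)\subset\overline{\operatorname{span}}\ \bigcup_{l\ne j}L_l(\omega). \tag{4}$$
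It follows by induction on $s$, since the hypothesis passes to at least one argument of a meet and to all arguments of a join. We now argue by induction on $n$.

*A variable.* For $u=x_j$ take $K=E_N=\mathbb R$, $e=1$, $L_j=\mathbb R$, and $L_l=\{0\}$ for $l\ne j$. By (4) this is a model of $(u,\Omega)$.

*A join of depth one.* Let $u=x_{j_0}\vee\dots\vee x_{j_{m-1}}$, with $m\ge2$ distinct variables, and let $B$ depend only on $\omega_1,\dots,\omega_M$. Let $K$ have an orthonormal basis $g_0=e,g_1,g_2,\dots$, and put $E_N=\operatorname{span}\{g_0,\dots,g_N\}$.

Call the vector $h_i=g_i-g_{i+1}$ *present* if $i\le M$ or $\omega\in B$. Let $L_{j_l}(\omega)$ be the closed span of the present $h_i$ with $i\equiv l\pmod m$, and let the other subspaces be $\{0\}$. The $h_i$ belonging to one variable are mutually orthogonal, and $h_i\perp E_N$ for $i>N$. So (2) holds.

If $\omega\in B$, then $u(\omega)$ contains all $g_0-g_i$, hence their weak limit $e$. This is (M2).

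If a set of the vectors $h_l$ omits $h_i$, its span is orthogonal to $g_0+\dots+g_i$, so it has distance at least $(i+1)^{-1/2}$ from $e$. For $\omega\notin B$ we apply this with $i=M+1$. If $u\not\le s$, then $x_{j_l}\not\le s$ for some $l<m$, and by (4) we may apply it with $i=l$. Thus (M3) and (M1) hold with $\delta=(M+m)^{-1/2}$.

*A join of greater depth.* Let $u=u_1\vee\dots\vee u_m$, where $u_1$ has depth $n-1\geq 1$ and is therefore a meet. By induction there are models of $(u_1,B)$ and of $(u_i,\Omega)$ for $i\ge2$. Take their orthogonal sum, with $e=m^{-1/2}(e_1,\dots,e_m)$. This is a system, and for every term $s$
$$\operatorname{dist}(e,s(\omega))^2=\frac1m\sum_{i=1}^m\operatorname{dist}(e_i,s^i(\omega))^2, \tag{5}$$
where $s^i(\omega)$ is the value in the $i$-th summand. If $u\not\le s$, then $u_i\not\le s$ for some $i$, which gives (M1). Condition (M2) follows from $u_i\le u$.

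For (M3), let $\omega\notin B$ and work in the first summand, which was glued from models of the arguments of $u_1$. There $e_1$ is not in the value of $u_1$, by (M3). For $i\ge2$ it is not in the value of $u_i$, by (M1) and $u_1\not\le u_i$. By lemma 4(ii), the value of $u$ in this summand is $\Gamma_u(\omega)$. By lemma 1, each argument $w$ of $u_1$ satisfies $w\not\le u$, so all blocks are far from $u$. Lemma 4(iv) and (5) now give $\operatorname{dist}(e,u(\omega))\ge(2m)^{-1/2}$.

*A meet.* Let $u=s_1\wedge\dots\wedge s_m$, where $s_1$ has depth $n-1$. In case (a) put $B_l=\Omega$ for all $l$. In case (c), $s_1$ is a join of odd depth, and we write $B=\limsup B_l$ with $B_l\in\Pi_{n-2}$, by lemma 2(ii). We glue the following blocks, which exist by induction:

* one model of $(s_1,B_l)$ for each $l$;
* infinitely many models of $(s_i,\Omega)$ for each $i\ge2$.

Lemma 4(v) gives (M1). For $\omega\in B$, lemma 4(iii) gives $e\in s_i(\omega)$ for every $i$, which is (M2).

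Let $\omega\notin B$, so that we are in case (c). All but finitely many blocks of the first kind are far from $s_1$, by (M3). All blocks of the second kind are far from $s_1$, since $s_i\not\le s_1$. Hence $e\notin\Gamma_{s_1}(\omega)$.

By lemma 1, each argument $w$ of the join $s_1$ satisfies $u\not\le w$, so $e\notin w(\omega)$ by (M1). Lemma 4(ii) gives $s_1(\omega)=\Gamma_{s_1}(\omega)$. Therefore $e\notin u(\omega)$, and $u(\omega)=\Gamma_u(\omega)$ by lemma 4(i). Finally $s_i\not\le u$ for all $i$, so all blocks are far from $u$, and lemma 4(iv) gives (M3). ∎

We can now state what the auxiliary space has to deliver.

**Theorem 1.**

*For every reduced term $t$ of depth $n\ge1$ there is a system in which the function $\omega\mapsto\operatorname{dist}(e,t(\omega))$ omits some value $c\in(0,1)$, while*
$$\{\omega:\operatorname{dist}(e,t(\omega))<c\}\notin\Sigma_n\cap\Pi_n .$$

**Proof.**

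If $t$ is a meet and $n$ is even, take a model of $(t,B)$ with $B\in\Pi_n\setminus\Sigma_n$, and put $c=\delta/2$.

If $t$ is a join and $n$ is odd, take $B\in\Sigma_n\setminus\Pi_n$. Write it as the union of an increasing sequence of sets $B_l\in\Pi_{n-1}$, and glue models of the pairs $(t,B_l)$. For $\omega\in B$, lemma 4(iii) gives $e\in t(\omega)$. By lemmas 1 and 4(v), $e$ never lies in the value of an argument of $t$, so $t(\omega)=\Gamma_t(\omega)$. For $\omega\notin B$ all blocks are far from $t$, and the distance is at least $1/\sqrt2$. Put $c=1/2$.

In the two remaining cases, let $t'$ be obtained from $t$ by interchanging $\wedge$ and $\vee$. It is reduced, and it falls under one of the first two cases. Take the system for $t'$, and replace each $L_j(\omega)$ by its orthogonal complement. Condition (2) is preserved. The value of $t$ in the new system is the orthogonal complement of the value of $t'$ in the old one, so their squared distances from $e$ add up to $1$. The assertion follows with $\sqrt{1-c^2}$ in place of $c$, since $\Sigma_n\cap\Pi_n$ is closed under complements. ∎

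## 5 The number of limits needed in $H$

We place a system in $H$ in a way that is adapted to the questions of a given method.

**Lemma 6.**

*Let $H$ be infinite-dimensional, and let $v_0\in H$ be a unit vector. Let a system be given, together with countably many procedures that stop on every $r$-tuple of closed subspaces of $H$. Then there are closed subspaces $C_j(\omega)\subset H$ such that*

(i) *$\operatorname{dist}(v_0,t(C(\omega)))=\operatorname{dist}(e,t(\omega))$ for every term $t$ and every $\omega$;*

(ii) *the output of each procedure on the data $v_0,C_1(\omega),\dots,C_r(\omega)$ is a locally constant function of $\omega$.*

**Proof.**

Fix an orthonormal basis of $H$. For each $j$ and each basis vector $y$, add to the list a procedure that asks for $P_jy$ and stops. Fix a schedule of stages $N=1,2,\dots$ in which every procedure has infinitely many turns. If a procedure is undefined on some sequence of answers, we let it stop there.

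Let $K'=K\oplus\ell^2$, let $f_1,f_2,\dots$ be the standard basis of $\ell^2$, and extend each $P_j(\omega)$ by zero on $\ell^2$. For fixed $\omega$ we build a growing finite-dimensional subspace $F\subset H$ and a linear isometry $V:F\to K'$. Initially $F=\mathbb Rv_0$ and $Vv_0=e$.

At stage $N$, nothing is done if the scheduled procedure has stopped. Otherwise it asks for some $P_jy$, and we proceed as follows.

1. If $y\notin F$, adjoin to $F$ the normalized component of $y$ orthogonal to $F$, and let $V$ map it to $f_N$.
2. Put $p=P_j(\omega)Vy$. If $p\notin V(F)$, choose a unit vector orthogonal to $F$ by a fixed rule that depends only on $F$. Adjoin it to $F$, and let $V$ map it to the normalized component of $p$ orthogonal to the previous $V(F)$.
3. Give the answer $V^{-1}p$.

By (2) and induction, after stage $N$ we have
$$V(F)\subset E_N\oplus\operatorname{span}\{f_1,\dots,f_N\},$$
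the map $V$ is an isometry, and everything done so far depends only on $\omega_1,\dots,\omega_N$.

Because of the added procedures, the union of the spaces $F$ contains the basis of $H$. So $V$ extends to an isometry of $H$ into $K'$. For the same reason the closed subspace $V(H)$ is invariant under every $P_j(\omega)$. Thus $V^{-1}P_j(\omega)V$ is an orthogonal projection in $H$. Let $C_j(\omega)$ be its range.

Each $L_j(\omega)$ is the orthogonal sum of $VC_j(\omega)$ and a subspace of $V(H)^\perp$. Hence $t(\omega)$ is the orthogonal sum of $Vt(C(\omega))$ and a subspace of $V(H)^\perp$. This gives (i).

All the answers given are the true answers for the subspaces $C_j(\omega)$. Therefore each procedure has stopped by some stage $N$, and it gives the same output for every $\omega'$ that agrees with $\omega$ in the first $N$ coordinates. This gives (ii). ∎

The results so far combine into the main theorem.

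**Theorem 2.**

*Let $H$ be an infinite-dimensional separable real Hilbert space, and let $t$ be any term in $r$ variables.*

(i) *There is a method with $d(t)$ limits that finds $P_{t(C)}v_0$ for all $v_0\in H$ and all closed convex sets $C_1,\dots,C_r$ with $C^*\ne\emptyset$.*

(ii) *There is no such method with fewer limits. This remains true if the $C_j$ are required to be linear subspaces and $v_0$ is a fixed unit vector. It also remains true if, in addition, the limits are only required to be weak, or only the number $\operatorname{dist}(v_0,t(C))$ is to be found.*

**Proof.**

Part (i) is lemma 3. For (ii), we may assume that $t$ is reduced, of depth $n\ge1$. Suppose that a method with $n-1$ limits exists. Apply lemma 6 to its countably many procedures and to the system of theorem 1, and put $D(\omega)=\operatorname{dist}(e,t(\omega))$.

If the method finds the distance, then $D$ is obtained from continuous functions on $\Omega$ by $n-1$ limits. If it finds the projection, with weak or norm limits, then the same holds for
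$$\langle P_{t(C(\omega))}v_0,v_0\rangle=1-D(\omega)^2 .$$
In both cases lemma 2(i) gives $\{D<c\}\in\Sigma_n\cap\Pi_n$, contrary to theorem 1. ∎

We note four consequences, in the setting of theorem 2.

1. A convergent iteration that is valid for all data exists if and only if $t$ is equivalent to a variable, a meet of variables or a join of variables.

2. A term in which no variable is repeated is reduced, since its value in the two-element lattice depends on each of its variables. So $(x_1\wedge x_2)\vee x_3$ needs two limits. For subspaces, the distance from $v_0$ to $(C_1\wedge C_2)\vee C_3$ equals the distance between $C_1\cap C_2$ and $v_0+C_3$, and a projection onto $v_0+C_3$ costs one evaluation of $P_3$. This proves the example stated in the introduction.

3. Every number of limits occurs already for three sets. Indeed, the free lattice on three generators is infinite [9], whereas there are only finitely many inequivalent terms of bounded depth in three variables. So reduced terms have unbounded depth, and their subterms provide all smaller depths.

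4. For reduced terms the number of limits is the same if $\vee$ is read as the closed Minkowski sum, on the data for which all subterms have nonempty values. The lower bound is unchanged, since it uses only subspaces. For the upper bound, replace the points $Q_jy_i$ in $\Psi_k$ by the sums $Q_1y_{i_1}+\dots+Q_my_{i_m}$ with $i_1,\dots,i_m\le k$.

## 6 Bounded sets and Euclidean spaces

The sets used in theorem 2(ii) are unbounded and lie in a space of infinite dimension. We show that unboundedness is needed to force more than one limit, and that infinite dimension is not.

**Theorem 3.**

*For every term $t$ there is a method with one limit that is valid for all bounded closed convex sets $C_1,\dots,C_r$ with $C^*\ne\emptyset$ in a separable Hilbert space. No bound has to be known in advance.*

**Proof.**

Let $\{y_i\}$ be dense. At step $k$ ask for $P_jy_i$ for all $j\le r$ and $i\le k$. Let $R_k$ be the least integer that bounds the norms of the answers, and put
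$$C_j^k=\{z:\|z\|\le R_k,\ \langle z-P_jy_i,\,y_i-P_jy_i\rangle\le0\text{ for }i\le k\}.$$
Return the projection of $v_0$ onto $t(C^k)$, or $v_0$ if this set is empty.

The sequence $R_k$ is eventually constant. From then on the ball contains every $C_j$, since the points $P_jy_i$ are dense in $C_j$. So the sets $C_j^k$ eventually decrease and contain $C_j$. Their intersection is $C_j$: if $z$ satisfies all the inequalities, letting $y_i$ approach $z$ gives $\|z-P_jz\|^2\le0$.

For nonempty weakly compact convex sets $A$ and $B$, the set of all $\lambda a+(1-\lambda)b$ with $a\in A$, $b\in B$, $0\le\lambda\le1$ is weakly compact, so it equals $A\vee B$. By taking weakly convergent subsequences we see that $\vee$ commutes with intersections of decreasing sequences of such sets. The same is clear for $\wedge$. Hence $t(C^k)$ eventually decreases to $t(C)$, and the projections converge in norm. ∎

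For the last result define the chains
$$t_1=x_1\vee x_2,\qquad t_2=t_1\wedge x_3,\qquad t_3=t_2\vee x_4,\quad\dots$$
By a *family of level $m$* in $\mathbb R^d$ we mean a family of the form
$$X(\omega)=\overline{\operatorname{conv}}\{z_i:\omega\in B_i\},\qquad B_i\in\Pi_m\quad(i=1,2,\dots).$$
We require that the *permanent* points, those with $B_i=\Omega$, include $0$ and span $\mathbb R^d$.

**Lemma 7.**

(i) *For each family $X$ of level $0$ in $\mathbb R^d$ there are nonempty closed convex sets $C(\omega)\subset\mathbb R^d\times\mathbb R$ such that $P_{C(\omega)}y$ is locally constant in $\omega$ for every $y$, and*
$$C(\omega)\vee(\{0\}\times\mathbb R)=X(\omega)\times\mathbb R .$$

(ii) *For each family $X$ of level $m+2$ in $\mathbb R^d$ there is a family $Y$ of level $m$ in $\mathbb R^d\times\mathbb R\times\mathbb R$ such that*
$$\big(Y(\omega)\wedge(\mathbb R^d\times\mathbb R\times\{0\})\big)\vee(\{0\}\times\mathbb R\times\{0\})=X(\omega)\times\mathbb R\times\{0\}.$$

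**Proof.**

In both parts we use that a closed convex set containing a line is invariant under translations along that line.

(i) Choose finitely many permanent points whose convex hull contains a ball, with centre $a$ and radius $\rho>0$. Let $X_N(\omega)$ be the convex hull of these points and of the $z_i$ with $i\le N$ and $\omega\in B_i$. Put
$$A_N(\omega)=a+(1-2^{-N})(X_N(\omega)-a).$$
Each $A_N$ is locally constant in $\omega$. The union of the $A_N(\omega)$ is dense in $X(\omega)$, and $A_{N+1}(\omega)$ contains all points within distance $2^{-N-1}\rho$ of $A_N(\omega)$. Define
$$C(\omega)=\{(z,\beta):4^N\operatorname{dist}(z,A_N(\omega))\le\beta\text{ for all }N\ge1\}.$$
The image of $C(\omega)$ in $\mathbb R^d$ contains every $A_N(\omega)$ and lies in $X(\omega)$. Since $0\in X(\omega)$, this gives the formula for the join.

If $\beta\le2^{N-1}\rho$, the $N$-th inequality forces $z\in A_{N+1}(\omega)$, and the later inequalities hold automatically. So this part of $C(\omega)$ is locally constant in $\omega$. All the sets $C(\omega)$ contain $(a,0)$, so for fixed $y$ the points $P_{C(\omega)}y$ are bounded uniformly in $\omega$. They therefore lie in such a part for a single $N$, and so they are locally constant.

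(ii) By lemma 2(ii), write $B_i=\limsup_lB_{il}$ with $B_{il}\in\Pi_m$. Let $Y(\omega)$ be generated by the points
$$(z_i,\ i\|z_i\|,\ 1/l)\qquad\text{with }\omega\in B_{il},$$
by $0$, and by finitely many extra permanent points $(z,\beta,1)$ with $\beta\ge0$ that span $\mathbb R^{d+2}$.

If $\omega\in B_i$, then $(z_i,i\|z_i\|,0)\in Y(\omega)$. This gives the inclusion $\supset$.

For the other inclusion, let $(z,\beta,0)$ be a limit of convex combinations of generators. We must show that $z\in X(\omega)$. Fix $I$, and divide the generators into three groups.

* Those with $i>I$ contribute to the first component a vector of norm at most $(\beta+o(1))/I$.
* Those with $i\le I$ and $\omega\notin B_i$, together with the extra points, are finite in number and have a positive last coordinate. Their total weight therefore tends to zero.
* The remaining generators contribute to the first component a point of $X(\omega)$, since $0\in X(\omega)$.

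So $\operatorname{dist}(z,X(\omega))\le\beta/I$ for every $I$. ∎

**Theorem 4.**

*Let $n\ge1$ and $H=\mathbb R^{n+1}$, and consider all closed convex sets $C_1,\dots,C_{n+1}$ for which every subterm of $t_n$ has a nonempty value. The least number of limits in a method for $t_n$ is $n$. The lower bound holds with $v_0$ fixed and with $C_2,\dots,C_{n+1}$ equal to suitable fixed linear subspaces.*

**Proof.**

Lemma 3 gives the upper bound. For the lower bound we start with a family of level $2m$.

If $n=2m+1$, take $B=\bigcup_lB_l\in\Sigma_n\setminus\Pi_n$ with $B_l\in\Pi_{2m}$. Use the family in $\mathbb R$ with permanent points $0$ and $-1$, and with the point $1$ present when $\omega\in B_l$. Its distance from $1$ is $0$ on $B$ and $1$ off $B$.

If $n=2m+2$, take $B=\limsup B_l\in\Pi_n\setminus\Sigma_n$ with $B_l\in\Pi_{2m}$. Use the family in $\mathbb R^2$ with permanent points $(0,0),(0,1),(1,1)$, and with the point $(1,1/l)$ present when $\omega\in B_l$. Its meet with $\mathbb R\times\{0\}$ is $[0,1]\times\{0\}$ on $B$ and $\{(0,0)\}$ off $B$. So the distance of this meet from $(1,0)$ is again $0$ on $B$ and $1$ off $B$.

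Apply lemma 7(ii) $m$ times, and then lemma 7(i). In both cases we arrive at sets $C_1(\omega)\subset\mathbb R^{n+1}$. For a fixed linear subspace $W$, the map $Z\mapsto Z\times W$ commutes with $\wedge$ and $\vee$. So the formulas of lemma 7 can be composed: one join, then $m$ pairs consisting of a meet and a join, and for even $n$ the final meet. This yields fixed linear subspaces $C_2,\dots,C_{n+1}$ such that all subterms have nonempty values and, for $v_0=(1,0,\dots,0)$,
$$\operatorname{dist}\big(v_0,\,t_n(C_1(\omega),C_2,\dots,C_{n+1})\big)=\begin{cases}0,&\omega\in B,\\1,&\omega\notin B.\end{cases}$$

By lemma 7(i), the answer to each question is locally constant in $\omega$. Hence so is the output of each finite procedure. Given a method with $n-1$ limits, we could apply lemma 2(i) to the distances of its outputs from $v_0$ and conclude that $B\in\Sigma_n\cap\Pi_n$. This contradicts the choice of $B$. ∎
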